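\documentclass[12pt]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}

\begin{document}

\title[Tight frames of least projective Riesz energy]
{On Tight Frames of Least Projective Riesz Energy Beyond the Equiangular Range}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We solve the minimal projective Riesz $s$-energy problem for two infinite families of sizes at which equiangular tight frames cannot exist. If $d-1$ is a prime power and $2\le s\le d(d-1)/2$, then an orthonormal basis together with the harmonic frame of a Singer difference set has the least energy among all $d^2+1$ unit vectors in $\C^d$. If $d$ is a prime power and $0\le s\le 2$, a similar frame has the least energy among all $d^2+d-1$ unit vectors. The known optimal packing of $22$ lines in $\R^6$ has the least energy for $2\le s\le 6$. In each case every minimizer is exactly tight and has the smallest possible coherence. The proofs use no computer. They also determine all minimizers of the classical Riesz $s$-energy of $N$ points on $\Sb^{D-1}\subset\R^D$ for $D<N\le 2D$ and $0\le s\le 2$.
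\end{abstract}

\maketitle

\section{Introduction}

Let $\Hb=\R$ or $\C$, let $d\ge2$, and write $\Sc(d,N)$ for the set of lists $X=\{x_i\}_{i=1}^N$ of unit vectors in $\Hb^d$. Such a list is a \emph{tight frame} if
$$\sum_{i=1}^N x_ix_i^*=\frac Nd I_d .$$
Its \emph{coherence} is $\xi(X):=\max_{i\ne j}|\langle x_i,x_j\rangle|$, and it is a \emph{Grassmannian frame} if no member of $\Sc(d,N)$ has smaller coherence. A tight frame for which $|\langle x_i,x_j\rangle|$ is the same for all $i\neq j$ is an \emph{equiangular tight frame} (ETF). We count orthonormal bases as ETFs.

To obtain tightness and low coherence together, Chen, Hardin and Saff \cite{CHS21} proposed the problem
\begin{equation}\label{equ:problem}
\min_{X\in\Sc(d,N)}E_s(X),\qquad E_s(X):=\sum_{i\ne j}G_s(x_i,x_j),
\end{equation}
where $G_s$ is the \emph{projective Riesz $s$-kernel}
$$G_s(x,y):=\begin{cases}-\log\left(1-|\langle x,y\rangle|^2\right),& s=0,\\[2pt]
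\left(1-|\langle x,y\rangle|^2\right)^{-s/2},& s>0.\end{cases}$$
For fixed $d$ and $N\to\infty$ they proved that the minimizers are nearly tight, and that they are well separated when $s$ exceeds the dimension of the projective space. They identified the minimizers exactly in $\R^2$, and whenever an ETF exists. The latter requires $N\le D+1$, where
\begin{equation}\label{equ:D}
D:=\begin{cases} d(d+1)/2-1,&\Hb=\R,\\ d^2-1,&\Hb=\C.\end{cases}
\end{equation}
Their experiments also singled out the best packing of $22$ lines in $\R^6$, for which $N=D+2$, as a possible universal optimum. This packing is the union of two ETFs that are \emph{unbiased}, meaning that $|\langle x,y\rangle|^2=1/d$ for $x$ in one and $y$ in the other. Bodmann and Haas \cite{BH16} constructed two infinite families of complex frames that are likewise unions of unbiased ETFs, and proved that they are Grassmannian.

The purpose of this paper is to show that these frames solve \eqref{equ:problem} exactly on whole intervals of $s$. There are three contributions.

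\begin{itemize}
\item If $d-1$ is a prime power, the Bodmann--Haas frame of $d^2+1$ vectors in $\C^d$ solves \eqref{equ:problem} for $2\le s\le d(d-1)/2$. The $22$ lines in $\R^6$ solve it for $2\le s\le6$. See Theorems \ref{thm:large} and \ref{thm:main}.

\item If $d$ is a prime power, the Bodmann--Haas frame of $d^2+d-1$ vectors in $\C^d$ solves \eqref{equ:problem} for $0\le s\le 2$. See Theorem \ref{thm:main}.

\item For every $D$, all $D<N\le 2D$ and all $0\le s\le2$, the minimizers of the classical Riesz $s$-energy of $N$ points on $\Sb^{D-1}$ are unions of $N-D$ mutually orthogonal regular simplices. For $s<2$ their sizes are as equal as possible, and for $s=2$ all choices of sizes tie. See Theorems \ref{thm:two} and \ref{thm:small}.
\end{itemize}

Consequently, for every $s\ge0$ there are infinitely many complex dimensions with a size $N>D+1$ at which every solution of \eqref{equ:problem} is both tight and Grassmannian. We do not prove that the $22$ lines are universally optimal.

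Our proofs rest on the linear dependencies among the $N$ matrices $x_ix_i^*-I_d/d$, which lie in a space of dimension $D$. The idea of bounding a frame functional through the kernel of a Gram matrix appears in work of Bukh and Cox \cite{BC20} and of Glazyrin and Park \cite{GP20}, where the dependencies are among the vectors themselves. For $s>2$ we also use Hermite interpolation of the kernel function, as in \cite{CK07}, and a Radon partition, which is a standard way to prove Theorem \ref{thm:orthoplex} below.

\section{Packing and minimal energy background}\label{sec:pre}

We first record the packing bound that applies beyond the equiangular range.

\begin{theorem}[{\cite{R55}, \cite{CHS96}; see also \cite{BH16}}]\label{thm:orthoplex}
If $N\ge D+2$, then $\xi(X)\ge 1/\sqrt d$ for all $X\in\Sc(d,N)$.
\end{theorem}

The best packings of $D+2\le N\le 2D$ points on $\Sb^{D-1}$ were classified by Kuperberg \cite{K07}. They are far from unique, and the classification does not say which configurations minimize an energy.

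The main general source of exact energy minimizers is the linear programming theorem of Cohn and Kumar \cite{CK07}, which concerns designs of high strength with few distances. The frames of Theorem \ref{thm:main} have three distances and are not even projective $2$-designs (Remark \ref{rem:design}), so that theorem does not cover them. The closest earlier result is due to Cohn and Woo \cite{CW12}. Using semidefinite programming, they proved universal optimality of the seven lines in $\R^3$ formed by the coordinate axes and the diagonals of a cube. These lines are also a union of two unbiased ETFs with $N=D+2$.

On the sphere $\Sb^{D-1}$, the cases $N=D+1$ and $N=2D$ are covered by \cite{CK07}. The logarithmic problem was solved for five points on $\Sb^2$ by Dragnev, Legg and Townsend \cite{DLT02}, and for $N=D+2$ in all dimensions by Dragnev and Musin \cite{DM23}. Schwartz gave computer-assisted solutions of the five-point problem on $\Sb^2$, first for $s=1,2$ \cite{S13} and then up to a phase transition at $s\approx15.05$ \cite{S20}. See \cite{KLT26} for recent computer-assisted work on eight points.

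The frames that we study are built from the following classical difference sets.

\begin{theorem}[{Singer \cite{S38}, Bose \cite{B42}}]\label{thm:diff}
\leavevmode
\begin{enumerate}
\item If $d-1$ is a prime power and $n=d^2-d+1$, there is a $d$-element set $S\subset\Z_n$ whose $d(d-1)$ differences of distinct elements are precisely the nonzero elements of $\Z_n$.
\item If $d$ is a prime power and $n=d^2-1$, there is a $d$-element set $S\subset\Z_n$ whose $d(d-1)$ differences of distinct elements are precisely the elements of $\Z_n$ that are not multiples of $d+1$.
\end{enumerate}
\end{theorem}

\section{The problem on a larger sphere}\label{sec:overview}

\subsection{From lines to points}

The traceless Hermitian $d\times d$ matrices over $\Hb$, with the Frobenius inner product, form a Euclidean space of dimension $D$. For a unit vector $x\in\Hb^d$ put
$$q(x):=\sqrt{\frac d{d-1}}\left(xx^*-\frac1dI_d\right)\in\Sb^{D-1}.$$
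Then $X$ is tight if and only if $\sum_i q(x_i)=0$, and
\begin{equation}\label{equ:inner}
\langle q(x),q(y)\rangle=\frac{d|\langle x,y\rangle|^2-1}{d-1}\ge-\frac1{d-1}.
\end{equation}

For any configuration $Y=\{q_i\}_{i=1}^N\subset\Sb^{D-1}$ we write $u_{ij}:=\langle q_i,q_j\rangle$ and $U:=(u_{ij})$. The points are always assumed distinct, since otherwise the energy is infinite. Define
$$\Fc_s(Y):=\sum_{i\ne j}f_s(u_{ij}),\qquad f_s(u):=\int_0^u(1-t)^{-1-s/2}\,dt .$$
The function $f_s$ is increasing and strictly convex on $(-\infty,1)$. Since $\|q_i-q_j\|^2=2(1-u_{ij})$, the classical Riesz $s$-energy of $Y$ (logarithmic for $s=0$) is, for fixed $N$, an increasing affine function of $\Fc_s(Y)$. When $Y=q(X)$ the same is true of $E_s(X)$, because $1-|\langle x_i,x_j\rangle|^2=\frac{d-1}{d}(1-u_{ij})$.

\subsection{Split configurations}

Let $m_1,\dots,m_r\ge2$ be integers with sum $N=D+r$. We call $Y\subset\Sb^{D-1}$ \emph{split of type $(m_1,\dots,m_r)$} if it can be partitioned into blocks of these sizes so that $u_{ij}=-1/(m_\alpha-1)$ for distinct points of the $\alpha$th block, and $u_{ij}=0$ for points of different blocks. Thus $Y$ consists of $r$ regular simplices, centered at the origin, in mutually orthogonal subspaces that fill $\R^D$. The type is \emph{balanced} if its entries differ by at most one. We call $X\in\Sc(d,N)$ a \emph{split frame} if $q(X)$ is split.

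\begin{lemma}\label{lem:split}
Let $N=D+r$. A list $X\in\Sc(d,N)$ is a split frame of type $(m_1,\dots,m_r)$ if and only if it is a union of pairwise unbiased ETFs for $\Hb^d$ of sizes $m_1,\dots,m_r$. A split frame with $r\ge2$ is tight and Grassmannian, with coherence $1/\sqrt d$.
\end{lemma}

\begin{proof}
A list of $m$ unit vectors is an ETF exactly when its image under $q$ has zero sum and equal pairwise inner products. This holds exactly when all these inner products equal $-1/(m-1)$. By \eqref{equ:inner}, two vectors are unbiased exactly when their images are orthogonal. If $r\ge2$, then $\sum_iq(x_i)=0$ and $\max_{i\neq j}u_{ij}=0$, so the last assertion follows from Theorem \ref{thm:orthoplex}.
\end{proof}

We need three examples. The first two are the frames of \cite{BH16}, and the third is the packing from \cite{CHS96}. For more on unbiased ETFs see \cite{FM21}. Given $S\subset\Z_n$ as in Theorem \ref{thm:diff}, let
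$$\varphi_k:=d^{-1/2}\left(e^{2\pi ikt/n}\right)_{t\in S}\in\C^d,\qquad k\in\Z_n .$$
These vectors are unbiased to the standard basis, and
$$d^2|\langle\varphi_k,\varphi_l\rangle|^2=d+\sum_{t,t'\in S,\ t\neq t'}e^{2\pi i(k-l)(t-t')/n}.$$

\begin{enumerate}
\item[(a)] For a Singer set this quantity is $d-1$ whenever $k\ne l$, so the $\varphi_k$ form an ETF. Adding the standard basis gives a split frame $X^{S}_d\in\Sc(d,d^2+1)$ of type $(d,\,d^2-d+1)$.

\item[(b)] For a Bose set and $k\ne l$, it is $1$ if $k\equiv l\pmod{d-1}$ and $d$ otherwise. So the $\varphi_k$ form $d-1$ pairwise unbiased ETFs of size $d+1$. Adding the standard basis gives a split frame $X^{B}_d\in\Sc(d,d^2+d-1)$ of the balanced type $(d,d+1,\dots,d+1)$.

\item[(c)] In $\R^6$, the vectors $(1,\pm1,\dots,\pm1)/\sqrt6$ with an even number of minus signs have pairwise inner products $\pm1/3$ and form an ETF. Adding the standard basis gives a split frame $X_{22}\in\Sc(6,22)$ of type $(6,16)$.
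\end{enumerate}

\begin{remark}\label{rem:design}
If $X$ is a projective $2$-design, then all nonzero eigenvalues of $U$ are equal. For a split frame these eigenvalues are the numbers $m_\alpha/(m_\alpha-1)$. Hence none of the three examples is a $2$-design.
\end{remark}

\section{Minimal energy for $0\le s\le2$}\label{sec:small}

In this section $D$ is any positive integer and $\sigma:=s/2\in[0,1]$. We use the expansion
$$(1-z)^{\sigma-1}=1+(1-\sigma)\sum_{k\ge1}c_kz^k,\qquad c_k:=\prod_{i=2}^k\Big(1-\frac\sigma i\Big),$$
in which $c_1=1$ and $0<c_k\le1$. For an $N\times N$ real orthogonal projection $\Pi$ with diagonal entries $\pi_i:=\Pi_{ii}<1$, set
$$T(\Pi):=\sum_{k\ge1}c_k\Bigg(\frac1{k+1}\sum_i\pi_i^{k+1}-\frac1{k+2}\sum_{i,j}\Pi_{ij}^{k+2}\Bigg).$$
The series converges because $|\Pi_{ij}|\le\sqrt{\pi_i\pi_j}<1$.

The \emph{averaging projection} of a partition into blocks of sizes $m_\alpha\ge2$ has entries $1/m_\alpha$ within the $\alpha$th block and $0$ elsewhere. For this projection,
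\begin{equation}\label{equ:Tblock}
T(\Pi)=\sum_\alpha m_\alpha P(1/m_\alpha),\qquad\text{where}\quad P(t):=\sum_{k\ge1}\frac{c_k\,t^{k+1}}{(k+1)(k+2)} .
\end{equation}
Note that $j\mapsto jP(1/j)$ is strictly decreasing and strictly convex.

\begin{lemma}\label{lem:kernel}
Let $0\le s\le 2$, let $Y\subset\Sb^{D-1}$ have $N$ points, and let $\Pi$ be an orthogonal projection of rank $r$ with $U\Pi=0$. Then all $\pi_i<1$, and
\begin{equation}\label{equ:kernel}
\Fc_s(Y)\ge-N+\frac{1+\sigma}2\,r+(1-\sigma^2)\,T(\Pi).
\end{equation}
Equality holds if $Y$ is split and $\Pi$ is the averaging projection of its blocks. Whenever equality holds,
\begin{equation}\label{equ:equality}
u_{ij}=-\frac{\Pi_{ij}}{1-\Pi_{ij}}\quad(i\ne j)\qquad\text{and}\qquad\sum_{i,j}(1-\Pi_{ij})^{1+\sigma}u_{ij}=0 .
\end{equation}
\end{lemma}

\begin{proof}
If $\pi_i=1$, then the $i$th coordinate vector lies in the kernel of $U$, contrary to $u_{ii}=1$.

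For $|z|<1$, the tangent line of $f_s$ at $u(z):=-z/(1-z)$ has slope $\omega(z):=(1-z)^{1+\sigma}$. Therefore
\begin{equation}\label{equ:tangent}
f_s(u)\ge\omega(z)\,u-\Xi(z),\qquad \Xi(z):=\omega(z)u(z)-f_s(u(z)),
\end{equation}
with equality only at $u=u(z)$. Differentiation gives
$$\Xi'(z)=(1+\sigma)z(1-z)^{\sigma-1},\qquad (\Xi-\omega)'(z)=(1+\sigma)(1-z)^{\sigma-1}.$$
Since $\Xi(0)=0$, it follows that
\begin{align*}
\Xi(z)&=\frac{1+\sigma}2z^2+(1-\sigma^2)\sum_{k\ge1}\frac{c_kz^{k+2}}{k+2},\\
\Xi(z)-\omega(z)&=-1+(1+\sigma)z+(1-\sigma^2)\sum_{k\ge1}\frac{c_kz^{k+1}}{k+1}.
\end{align*}

Because $\omega''(z)=\sigma(1+\sigma)(1-z)^{\sigma-1}$, every Taylor coefficient of $\omega$ except the linear one is nonnegative. The Schur product theorem gives $\sum_{i,j}\Pi_{ij}^ku_{ij}\ge0$ for all $k\ge0$, and for $k=1$ this sum vanishes because $U\Pi=0$. Hence
\begin{equation}\label{equ:psd}
\sum_{i,j}\omega(\Pi_{ij})\,u_{ij}\ge0 .
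\end{equation}
We apply \eqref{equ:tangent} with $u=u_{ij}$ and $z=\Pi_{ij}$, sum over $i\neq j$, and use \eqref{equ:psd} to get
$$\Fc_s(Y)\ge\sum_i\big(\Xi(\pi_i)-\omega(\pi_i)\big)-\sum_{i,j}\Xi(\Pi_{ij}).$$
This is \eqref{equ:kernel}, since $\sum_i\pi_i=\sum_{i,j}\Pi_{ij}^2=r$. The argument shows that equality is equivalent to \eqref{equ:equality}. For a split configuration and its averaging projection, the first condition in \eqref{equ:equality} is immediate. The second holds because $\Pi_{ij}$ depends only on the blocks of $i$ and $j$, and the points of each block sum to zero.
\end{proof}

At $s=2$ the last term of \eqref{equ:kernel} disappears.

\begin{theorem}\label{thm:two}
If $Y\subset\Sb^{D-1}$ has $N>D$ points, then
$$\sum_{i\ne j}\frac1{1-u_{ij}}\ge N^2-N-D,$$
with equality if and only if $Y$ is split.
\end{theorem}

\begin{proof}
Since $f_2(u)=1/(1-u)-1$, the inequality says that $\Fc_2(Y)\ge-D$. Let $\Pi$ be the projection onto $\ker U$. Its rank $r$ is at least $N-D$, so Lemma \ref{lem:kernel} gives $\Fc_2(Y)\ge r-N\ge-D$, with equality for split configurations.

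Conversely, suppose that equality holds. Then $r=N-D$. Let $y_1,\dots,y_r$ be an orthonormal basis of $\ker U$, let $\mathbf 1$ be the all-ones vector, and let $\circ$ denote the entrywise product. The second condition in \eqref{equ:equality} reads
$$\mathbf 1^TU\mathbf 1+\sum_{\alpha,\beta}(y_\alpha\circ y_\beta)^TU(y_\alpha\circ y_\beta)=0 .$$
So $\ker U$ contains $\mathbf 1$ and is closed under entrywise products. Such a subspace of $\R^N$ is spanned by the indicator vectors of a partition, here into $r$ blocks. Thus $\Pi$ is an averaging projection, and the first condition in \eqref{equ:equality} shows that $Y$ is split.
\end{proof}

For $s<2$ we must minimize $T$ over all projections of a given rank. The difficulty is that block sizes are integers, while the numbers $1/\pi_i$ need not be. The next lemma, proved in the Appendix, deals with this. For an integer $m\ge2$ put
$$\lambda:=mP\Big(\frac1m\Big)-(m+1)P\Big(\frac1{m+1}\Big)>0 .$$
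Then $j(\lambda+P(1/j))$ takes the same value $V$ at $j=m$ and at $j=m+1$. Also put
$$R(t):=\sum_{k\ge1}\frac{c_k\,t^{k+1}}{2(k+2)},\qquad h(t):=\frac{\lambda+P(t)+R(t)}t .$$

\begin{lemma}\label{lem:scalar}
Let $x_j,t_j$ be finitely many numbers with $0<t_j<1$, $0\le x_j\le t_j$ and $\sum_jx_j=1$. Then
$$\sum_j\big(x_jh(t_j)-R(x_j)\big)\ge V .$$
\end{lemma}

\begin{theorem}\label{thm:small}
Let $D<N\le2D$ and $0\le s<2$. An $N$-point configuration on $\Sb^{D-1}$ minimizes the Riesz $s$-energy if and only if it is split of balanced type.
\end{theorem}

\begin{proof}
Put $r:=N-D$ and $m:=\lfloor N/r\rfloor\ge2$. The balanced type has all its entries in $\{m,m+1\}$, so by \eqref{equ:Tblock} its averaging projection has $T=rV-\lambda N$. Given $Y$, let $\Pi$ be the projection onto any $r$-dimensional subspace of $\ker U$. By Lemma \ref{lem:kernel}, the balanced split configuration is optimal once we show that
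\begin{equation}\label{equ:goal}
T(\Pi)\ge rV-\lambda N .
\end{equation}

Let $I:=\{i:\pi_i>0\}$. The other rows and columns of $\Pi$ vanish, and all sums below run over $I$. Set $x_{ij}:=\Pi_{ij}^2/\pi_i$. Since $\Pi$ is an orthogonal projection,
$$0\le x_{ij}\le\pi_j,\qquad \sum_jx_{ij}=1,\qquad \sum_i\pi_ix_{ij}=\pi_j .$$
As $|\Pi_{ij}|$ is the geometric mean of $\pi_i$ and $x_{ij}$, we have
\begin{equation}\label{equ:amgm}
\Pi_{ij}^{k+2}\le\pi_ix_{ij}\,\frac{\pi_i^k+x_{ij}^k}2,\qquad k\ge1 .
\end{equation}
Substituting this in the definition of $T$ yields
$$T(\Pi)\ge\sum_j\big(P(\pi_j)+R(\pi_j)\big)-\sum_i\pi_i\sum_jR(x_{ij}).$$
We add $\lambda|I|$ and apply Lemma \ref{lem:scalar} to each row:
\begin{align*}
T(\Pi)+\lambda|I|&\ge\sum_j\pi_jh(\pi_j)-\sum_i\pi_i\sum_jR(x_{ij})\\
&=\sum_i\pi_i\sum_j\big(x_{ij}h(\pi_j)-R(x_{ij})\big)\ge rV .
\end{align*}
This proves \eqref{equ:goal}.

If $Y$ is a minimizer, then equality holds throughout. In particular $|I|=N$, and \eqref{equ:amgm} is an equality for $k=1$. Hence $\Pi_{ij}\ne0$ implies $\Pi_{ij}=\pi_i$, and by symmetry $\Pi_{ij}=\pi_j$. In that case rows $i$ and $j$ of $\Pi$ coincide, since their squared distance is $\pi_i+\pi_j-2\Pi_{ij}$. It follows that $\Pi$ is the averaging projection of a partition into $r$ blocks, and $Y$ is split by \eqref{equ:equality}. Its type is balanced by \eqref{equ:Tblock} and the strict convexity of $jP(1/j)$.
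\end{proof}

\begin{remark}
For $s=0$ and $N=D+2$, Theorem \ref{thm:small} recovers the global minimizers found in \cite{DLT02,DM23}. For $D=3$, $N=5$ and $s=1,2$, Theorems \ref{thm:two} and \ref{thm:small} give a proof without a computer of the result of \cite{S13}, including the five-electron case of Thomson's problem.
\end{remark}

\section{Minimal energy for $s>2$}\label{sec:large}

For $s>2$ the preference for equal blocks is reversed. However, the lower bound in \eqref{equ:inner} prevents a block of a split frame from having fewer than $d$ vectors. We now take $N=D+2$ and impose such a lower bound on the inner products.

Fix integers $m\ge2$ and $n>2m$. For $s>2$ put
$$\gamma:=\frac s2-1,\qquad w:=\frac{n-m}{n(m-1)},\qquad \psi(v):=2\int_0^1(1-t)(1-tv)^{-\gamma-2}\,dt\quad(v<1).$$
Taylor's formula gives
\begin{equation}\label{equ:taylor}
(1-v)^{-\gamma}=1+\gamma v+\frac{\gamma(\gamma+1)}2\,v^2\psi(v).
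\end{equation}

\begin{theorem}\label{thm:large}
Let $m\ge2$, $n>2m$ and $N=m+n=D+2$. Suppose that $s>2$ satisfies
\begin{equation}\label{equ:cond}
\frac{9m}{2(n-2m)}\big(\psi(1/n)-\psi(-w)\big)<\frac2\gamma+\psi(-w).
\end{equation}
Among the $N$-point configurations on $\Sb^{D-1}$ with all $u_{ij}\ge-1/(m-1)$, the minimizers of $\Fc_s$ are exactly the split configurations of type $(m,n)$.
\end{theorem}

\begin{proof}
Write $a:=1/(m-1)$ and $b:=1/(n-1)$. The split configuration of type $(m,n)$ has the inner products $-a$, $-b$ and $0$, on $m(m-1)$, $n(n-1)$ and $2mn$ ordered pairs respectively. Let $Y$ be any configuration with all $u_{ij}\ge-a$. Let $\Delta$ be the value of $\sum_{i\ne j}(1-u_{ij})^{-s/2}$ for $Y$ minus its value for the split configuration. We must show that $\Delta\ge0$ and identify the case of equality.

\medskip\noindent\emph{Step 1: Decomposing the kernel.}
Let $F(u):=(1-u)^{-\gamma}$, and let $Q$ be the quadratic that agrees with $F$ at $-a$ and is tangent to $F$ at $-b$. By the remainder formula for Hermite interpolation,
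\begin{equation}\label{equ:g}
g(u):=\frac{F(u)-Q(u)}{1-u}=\frac{(u+a)(u+b)^2K(u)}{1-u},
\end{equation}
where $K(u)$ is the divided difference $F[-a,-b,-b,u]$. The Hermite--Genocchi formula expresses $K(u)$ as an integral, against a positive measure, of functions $F'''(c+c'u)$ with $c'\ge0$. So $K$ is positive, increasing and log-convex, as $F'''$ is. In particular $g\ge0$ on $[-a,1)$.

Put $H:=Q(1)$, and let $Q_2$ be the leading coefficient of $Q$. The substitution $v=(u+b)/(1+b)$ sends $u=-a,-b,0,1$ to $v=-w,0,1/n,1$. With $C:=(1+b)^{-\gamma}\gamma(\gamma+1)/2$, formula \eqref{equ:taylor} therefore gives
$$H=C\Big(\frac2\gamma+\psi(-w)\Big),\quad Q_2=C\psi(-w)\Big(1-\frac1n\Big)^2,\quad g(0)=C\,\frac{\psi(1/n)-\psi(-w)}{n^2}.$$
Thus \eqref{equ:cond} is equivalent to
\begin{equation}\label{equ:cond2}
2m\,g(0)<\frac{4(n-2m)}{9n^2}\,H .
\end{equation}

For a parameter $\theta\in(0,1/N]$, to be chosen in Step 3, let
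$$\phi(u):=\frac{(\theta+(1-\theta)u)^2}{1-u}=\frac1{1-u}-2(1-\theta)+(1-\theta)^2(1-u).$$
Expanding $Q$ about $u=1$ shows that
$$(1-u)^{-s/2}=H\phi(u)+g(u)+\big(H(1-\theta)^2-Q_2\big)u+\text{const},$$
and the coefficient of $u$ is nonnegative because $\theta<1/n$. We always have $\sum_{i\ne j}u_{ij}\ge-N$, with equality for the split configuration. For the latter, $g$ sums to $2mn\,g(0)$, and $\phi$ sums to
$$(1-m\theta)^2+(1-n\theta)^2+2mn\theta^2=1+(1-N\theta)^2 .$$
Consequently
\begin{equation}\label{equ:step1}
\Delta\ge H\Big(\sum_{i\ne j}\phi(u_{ij})-1-(1-N\theta)^2\Big)+\sum_{i\ne j}g(u_{ij})-2mn\,g(0).
\end{equation}

\medskip\noindent\emph{Step 2: A Radon partition.}
Any $D+2$ points of $\R^D$ are affinely dependent. Hence there are a partition $\{1,\dots,N\}=A\cup B$ and probability vectors $(\alpha_i)_{i\in A}$, $(\beta_j)_{j\in B}$ with
$$\sum_{i\in A}\alpha_iq_i=\sum_{j\in B}\beta_jq_j=:p .$$
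Put $e:=\|p\|^2$, $\mu:=1/\sum\alpha_i^2$ and $\nu:=1/\sum\beta_j^2$. Then $\mu\le|A|$ and $\nu\le|B|$. Moreover $e=\sum_{A\times B}\alpha_i\beta_ju_{ij}\in[0,1)$. From $u_{ij}+a\ge0$ we obtain
\begin{equation}\label{equ:mulow}
e+a=\sum_{i,j\in A}\alpha_i\alpha_j(u_{ij}+a)\ge\frac{1+a}\mu,
\end{equation}
and likewise for $\nu$.

Let $\eta:=\theta+(1-\theta)e$. Summing over ordered pairs $i\neq j$ in $A$, we have
\begin{align*}
\sum\alpha_i\alpha_j\big(\theta+(1-\theta)u_{ij}\big)&=\eta-\frac1\mu,\\
\sum\alpha_i^2\alpha_j^2(1-u_{ij})&=\frac1{\mu^2}-\Big\|\sum_{i\in A}\alpha_i^2q_i\Big\|^2\le\frac1{\mu^2}.
\end{align*}
By the Cauchy--Schwarz inequality, these pairs contribute at least $(1-\mu\eta)^2$ to $\sum\phi(u_{ij})$. In the same way the pairs in $B$ contribute at least $(1-\nu\eta)^2$.

For the remaining pairs, note that if $k$ is convex on $[-a,1)$ and $k(e)\ge0$, then
\begin{equation}\label{equ:cross}
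k(e)^2\le\Big(\sum_{A\times B}\alpha_i\beta_jk(u_{ij})\Big)^2\le\frac1{\mu\nu}\sum_{A\times B}k(u_{ij})^2 .
\end{equation}
First take $k(u)=(1-u)^{-1/2}-(1-\theta)(1-u)^{1/2}$. This function is convex, $k^2=\phi$, and $k(e)\ge\eta$. Next take
$$k(u)=\max\{u+b,0\}\sqrt{u+a}\cdot\sqrt{\frac{K(u)}{1-u}} .$$
The factor before the dot is nonnegative, nondecreasing and convex because $a>b$. The factor after it is increasing and log-convex. So $k$ is convex, and it satisfies $k^2\le g$ and $k(e)^2=g(e)$. Combining the estimates, and using $g\ge0$ within $A$ and within $B$, we get
\begin{equation}\label{equ:step2}
\sum_{i\ne j}\phi(u_{ij})\ge1+\big(1-(\mu+\nu)\eta\big)^2,\qquad\sum_{i\ne j}g(u_{ij})\ge2\mu\nu\,g(e).
\end{equation}

\medskip\noindent\emph{Step 3: Choosing $\theta$.}
Introduce the quantities
$$z:=\frac e{1-e},\qquad\ell:=(1-e)(\mu+\nu),\qquad\mu_0:=\frac m{1+mz},\qquad\nu_0:=\ell-\mu_0,$$
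none of which depends on $\theta$. We have $(\mu+\nu)\eta=\ell(\theta+z)$ and
$$1+e/a=(1-e)(1+mz),\qquad 1+e/b=(1-e)(1+nz).$$
By \eqref{equ:mulow}, both $(1-e)\mu$ and $(1-e)\nu$ are at least $\mu_0$. Hence $\mu_0\le\ell/2\le\nu_0$ and
\begin{equation}\label{equ:product}
(1-e)^2\mu\nu\ge\mu_0\nu_0 .
\end{equation}
Since $K$ is increasing, \eqref{equ:g} gives $g(e)\ge g(0)(1-e)^2(1+mz)(1+nz)^2$. Now \eqref{equ:step1}, \eqref{equ:step2} and \eqref{equ:product} yield
\begin{equation}\label{equ:master}
\Delta\ge H\Big((1-\ell z-\ell\theta)^2-(1-N\theta)^2\Big)-2m\,g(0)\,\delta,
\end{equation}
where $\delta:=n-\nu_0(1+nz)^2$.

Put $\kappa:=N-\ell(1+Nz)$. Then $(1+mz)\kappa=n-\nu_0(1+mz)(1+Nz)$, so
$$(1+mz)\kappa-\delta=\nu_0z\big(n-2m+(n^2-mN)z\big)\ge\nu_0z(n-2m)(1+mz).$$
Here we used $n^2-mN-m(n-2m)=(n-m)^2$. Since $\nu_0\ge\ell/2$, it follows that
\begin{equation}\label{equ:kappa}
\kappa\ge\frac\delta{1+mz}+\frac{n-2m}2\,\ell z .
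\end{equation}

\emph{Case 1: $\delta>0$.} Then $0<\kappa\le N-\ell$, and $\ell<N/(1+Nz)$. The inequalities $\mu_0\le\nu_0<n/(1+nz)^2$ rearrange to $m(1+nz+n^2z^2)<n$, whence
$$mz\le\frac{nz}{1+nz+n^2z^2}\le\frac13 .$$
As $N>3m$, this gives $2m+Nmz\le N$, and therefore
\begin{equation}\label{equ:twoN}
(1+mz)(N+\ell)\le N\,\frac{(1+mz)(2+Nz)}{1+Nz}\le2N .
\end{equation}
Choose $\theta$ so that $1-N\theta=\ell\kappa/(N^2-\ell^2)$. This number lies in $(0,1/2)$, so $\theta$ is admissible. Then $1-\ell z-\ell\theta=N\kappa/(N^2-\ell^2)$, and the coefficient of $H$ in \eqref{equ:master} equals $\kappa^2/(N^2-\ell^2)$.

Let $\varepsilon:=(n-2m)/(2N)$, so that $1+\varepsilon=3n/(2N)$. Since $N\ell z=N-\ell-\kappa$, inequality \eqref{equ:kappa} says that
$$(1+\varepsilon)\kappa\ge\frac\delta{1+mz}+\varepsilon(N-\ell).$$
By the inequality of arithmetic and geometric means, followed by \eqref{equ:twoN},
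$$\frac{\kappa^2}{N^2-\ell^2}\ge\frac{4\varepsilon}{(1+\varepsilon)^2}\cdot\frac\delta{(1+mz)(N+\ell)}\ge\frac{4(n-2m)}{9n^2}\,\delta .$$
So \eqref{equ:master} and \eqref{equ:cond2} give $\Delta>0$.

\emph{Case 2: $\delta\le0$.} Choose $\theta=1/N$. Then \eqref{equ:master} becomes
$$\Delta\ge H\kappa^2/N^2-2m\,g(0)\,\delta\ge0 .$$
Suppose that $\Delta=0$. Then $\kappa=\delta=0$, so $z=0$ by \eqref{equ:kappa}, and $\ell=N$. Thus $p=0$ and $\mu+\nu=N$. The latter forces $\mu=|A|$ and $\nu=|B|$, so the weights $\alpha$ and $\beta$ are uniform. Equality must also hold in \eqref{equ:product}, which gives $\{|A|,|B|\}=\{m,n\}$. The points of each part sum to zero. Hence the mean of $u_{ij}$ over distinct pairs is $-a$ in the part of size $m$, is $-b$ in the other part, and is $0$ across the parts. Since $(1-u)^{-s/2}$ is strictly convex, $\Delta=0$ forces each $u_{ij}$ to equal the corresponding mean. So $Y$ is split of type $(m,n)$.
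\end{proof}

The following lemma, proved in the Appendix, makes the range of $s$ explicit.

\begin{lemma}\label{lem:range}
Condition \eqref{equ:cond} holds for $(m,n)=(d,\,d^2-d+1)$ when $d\ge3$ and $2<s\le d(d-1)/2$. It holds for $(m,n)=(6,16)$ when $2<s\le6$.
\end{lemma}

\section{The minimizers as frames}\label{sec:frames}

We return to problem \eqref{equ:problem}, with $D$ given by \eqref{equ:D}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\Hb=\C$, let $d-1$ be a prime power, and let $N=d^2+1$. For $2\le s\le d(d-1)/2$ the frame $X_d^S$ solves \eqref{equ:problem}. For $s>2$ in this range, the solutions are exactly the unions of an orthonormal basis and an ETF of $d^2-d+1$ vectors unbiased to it.

\item[(ii)] Let $\Hb=\R$, $d=6$ and $N=22$. For $2\le s\le6$ the frame $X_{22}$ solves \eqref{equ:problem}. For $2<s\le6$ it is the only solution, up to orthogonal maps, signs and order.

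\item[(iii)] Let $\Hb=\C$, let $d$ be a prime power, and let $N=d^2+d-1$. For $0\le s\le2$ the frame $X_d^B$ solves \eqref{equ:problem}. For $0\le s<2$ the solutions are exactly the split frames of type $(d,d+1,\dots,d+1)$.

\item[(iv)] Let $s=2$ and $N\ge D+2$. If $\Sc(d,N)$ contains a split frame, then the solutions of \eqref{equ:problem} are exactly the split frames.
\end{enumerate}
In all four cases, every solution is a tight Grassmannian frame with coherence $1/\sqrt d$.
\end{theorem}

\begin{proof}
Minimizing $E_s(X)$ is the same as minimizing $\Fc_s(q(X))$. Part (iv) therefore follows from Theorem \ref{thm:two}, and it contains the case $s=2$ of the other parts. Part (iii) follows from Theorem \ref{thm:small}, since $X_d^B$ has balanced type.

By \eqref{equ:inner}, every configuration $q(X)$ satisfies the constraint of Theorem \ref{thm:large} with $m=d$. That theorem and Lemma \ref{lem:range} show that, for $s>2$, the solutions in (i) and (ii) are exactly the split frames of type $(d,N-d)$. With Lemma \ref{lem:split} this gives (i).

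For the uniqueness in (ii), rotate the orthonormal basis to the standard one. The other sixteen vectors then have the form $(\pm1,\dots,\pm1)/\sqrt6$. Their inner products are $\pm1/3$, so their numbers of minus signs all have the same parity. Each parity class contains exactly sixteen lines, and a coordinate reflection exchanges the two classes.

In every case the solutions are split frames with $r\ge2$, so the last assertion follows from Lemma \ref{lem:split}.
\end{proof}

For $s>0$ the minimal energy in Theorem \ref{thm:main} is that of a split frame of the appropriate type, namely
$$\Big(\frac d{d-1}\Big)^{s/2}\Bigg(N^2-\sum_\alpha m_\alpha^2+\sum_\alpha m_\alpha(m_\alpha-1)\Big(1-\frac1{m_\alpha}\Big)^{s/2}\Bigg).$$

Table \ref{tab:summary} collects the results and includes two further instances of part (iv). In the hyperplane of $\R^6$ where the coordinates sum to zero, the lines through the permutations of $(5,-1,-1,-1,-1,-1)$ and of $(1,1,1,-1,-1,-1)$ give a split frame of type $(6,10)$. In $\C^3$, let $\tau$ be the golden ratio. The lines through $(1,\pm1,\pm1)$ and through the cyclic shifts of $(1,\pm i\tau,0)$ give a split frame of type $(4,6)$.

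\begin{table}[htb]
\caption{Split frames proved to solve \eqref{equ:problem}}\label{tab:summary}
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
space & $N$ & type & range of $s$\\
\hline\hline
$\C^d$, $d-1$ a prime power & $d^2+1$ & $(d,\,d^2-d+1)$ & $[2,\,d(d-1)/2]$\\
\hline
$\C^d$, $d$ a prime power & $d^2+d-1$ & $(d,d+1,\dots,d+1)$ & $[0,2]$\\
\hline
$\R^6$ & $22$ & $(6,16)$ & $[2,6]$\\
\hline
$\R^5$ & $16$ & $(6,10)$ & $\{2\}$\\
\hline
$\C^3$ & $10$ & $(4,6)$ & $\{2\}$
\end{tabular}
\end{table}

\begin{remark}
The hypothesis $s\ge2$ in part (i) cannot be dropped. By Lemma \ref{lem:kernel} and \eqref{equ:Tblock}, the frame of type $(4,6)$ in $\C^3$ has strictly smaller energy than $X_3^S$, of type $(3,7)$, for every $0\le s<2$. So the solution for ten lines in $\C^3$ changes exactly at $s=2$.
\end{remark}

\begin{remark}
The upper limits $d(d-1)/2$ and $6$ come from the sufficient condition \eqref{equ:cond}, and we do not claim that they are best possible. The universal optimality of $X_{22}$ suggested in \cite{CHS21} would imply optimality for all $s\ge0$. Part (ii) establishes this only for $2\le s\le6$.
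\end{remark}

\appendix
\section{}

\subsection{Proof of Lemma \ref{lem:scalar}}

We use only that $c_1=1$ and $0\le c_k\le1$. The function $h$ is strictly convex on $(0,1)$ and tends to infinity at $0$. We first show that it attains its minimum at a point $t_0\le1/(m+1)$. It suffices to check that
$$t^2h'(t)=\sum_{k\ge1}c_k\,\frac{k(k+3)}{2(k+1)(k+2)}\,t^{k+1}-\lambda$$
is nonnegative at $t=1/(m+1)$. For $m\ge3$ this holds because the term with $k=1$ is $t^2/3$, while
\begin{align*}
\lambda&=\sum_{k\ge1}c_k\,\frac{m^{-k}-(m+1)^{-k}}{(k+1)(k+2)}
\le\frac1{m(m+1)}\sum_{k\ge1}\frac{k\,m^{1-k}}{(k+1)(k+2)}\\
&\le\frac1{6(m^2-1)}\le\frac1{3(m+1)^2}.
\end{align*}
For $m=2$ and $t=1/3$, the coefficient of $c_k$ in $t^2h'(t)$ is
$$\frac{\big(1+k(k+3)/6\big)3^{-k}-2^{-k}}{(k+1)(k+2)} .$$
It equals $1/108$ for $k=1$, is positive for $k=2,3$, and is at least $-2^{-k}/30$ for $k\ge4$. So $t^2h'(t)\ge1/108-1/240>0$.

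Now define
$$\Phi(x):=\begin{cases}xh(t_0)-R(x)-Vx,&0\le x\le t_0,\\ \lambda+P(x)-Vx,&t_0\le x\le1.\end{cases}$$
The two formulas agree at $t_0$. Since $h(t_j)\ge h(\max\{x_j,t_0\})$, it suffices to prove that $\sum_j\Phi(x_j)\ge0$.

On $[t_0,1]$ the function $\Phi$ is convex, and it vanishes at $1/(m+1)$ and at $1/m$. On $[0,t_0]$ it is concave, with $\Phi(0)=0$ and $\Phi(t_0)\ge0$. Hence $\Phi$ is nonnegative outside the interval $J:=(1/(m+1),1/m)$.

If two of the $x_j$ lie in $(0,t_0)$, we move them apart, keeping their sum fixed, until one of them reaches $0$ or $t_0$. We repeat this as long as possible. We then replace all the $x_j\ge t_0$ by their mean $y$. Neither operation increases $\sum\Phi(x_j)$. So it remains to bound $\Phi(x)+j\Phi(y)$, where $j$ is a positive integer, $x+jy=1$ and $0\le x<t_0$.

This expression is nonnegative unless $y\in J$. If $y\in J$, then $m^2/(m+1)<j<m+1$, so $j=m$. We must therefore show that
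$$W(x):=\Phi(x)+m\,\Phi\Big(\frac{1-x}m\Big)\ge0,\qquad0\le x\le t_0 .$$
On this interval $(1-x)/m\ge t_0$. We have $W(0)=0$, and convexity on $[t_0,1]$ gives $W(t_0)\ge(m+1)\Phi(1/(m+1))=0$. Furthermore
$$W''(x)=-R''(x)+\frac1mP''\Big(\frac{1-x}m\Big).$$
Here $R''\ge1/3$, and for $y\le1/3$,
$$P''(y)=\sum_{k\ge1}c_k\,\frac k{k+2}\,y^{k-1}\le\frac13+\frac y{1-y}\le\frac56 .$$
So for $m\ge3$ the function $W$ is concave, and hence nonnegative.

Let $m=2$. Since $W''$ is nonincreasing, $W'$ is concave. If $W'(0)>0$, then $W'$ changes sign at most once, from positive to negative, and so $W\ge\min\{W(0),W(t_0)\}\ge0$. To check the sign of $W'(0)=h(t_0)-P'(1/2)$, write
$$t_0W'(0)=\sum_{k\ge1}\frac{c_k\,w_k(t_0)}{(k+1)(k+2)},$$
where
$$w_k(t):=2^{-k}-3^{-k}+\frac{k+3}2\,t^{k+1}-(k+1)2^{-k}t .$$
For $t\ge0$ we have $w_1(t)\ge\frac1{24}$ and $w_2(t)\ge\frac5{36}-\frac1{2\sqrt{10}}>-\frac1{50}$. For $k\ge3$ we have $(k+3)/2\le(3/2)^k$, so $w_k$ decreases on $[0,1/3]$, and
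$$w_k(t_0)\ge w_k(1/3)=\frac{k-3}6\,3^{-k}-\frac{k-2}3\,2^{-k}\ge-\frac{k-2}3\,2^{-k}.$$
Finally, $14(k-2)\le(k+1)(k+2)$ for every integer $k$. Treating $k=1,2,3$ separately and summing over $k\ge4$, we obtain
$$t_0W'(0)\ge\frac1{144}-\frac1{600}-\frac1{480}-\frac1{336}=\frac{11}{50400}>0 .$$
This completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:range}}

As $\gamma$ increases, $\psi(1/n)$ increases, while $\psi(-w)$ and $2/\gamma$ decrease. So it is enough to verify \eqref{equ:cond} at the largest value of $s$ in each range.

For $1\le\gamma<3n-2$ we claim that
\begin{equation}\label{equ:psibounds}
\psi(1/n)\le\Big(1-\frac{\gamma+2}{3n}\Big)^{-1},\qquad\psi(-w)\ge\Big(1+\frac{\gamma+1}2\,w\Big)^{-1}.
\end{equation}
The first bound holds because the $j$th Taylor coefficient of $\psi$ is $\prod_{i=0}^{j-1}\frac{\gamma+2+i}{3+i}$, which is at most $\big(\frac{\gamma+2}3\big)^j$. For the second, put $y:=w/(2+w)$. By \eqref{equ:taylor} the bound is equivalent to
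$$\Big(\frac{1-y}{1+y}\Big)^\gamma\ge\frac{1-\gamma y}{1+\gamma y}.$$
This is clear if $\gamma y\ge1$. Otherwise it is the inequality $\gamma\operatorname{artanh}y\le\operatorname{artanh}(\gamma y)$, which follows from convexity.

Let $(m,n)=(d,\,d^2-d+1)$ with $d\ge4$, and let $s=d(d-1)/2$. Then $\gamma=(n-5)/4$ and $w=(d-1)/n$, so \eqref{equ:psibounds} gives $\psi(1/n)\le8/7$ and $\psi(-w)\ge8/(d+7)$. Hence \eqref{equ:cond} follows from
$$\frac{9d^2}{14(d^2-3d+1)}<\frac{d^2+3}{d^2-d-4}.$$
For $d=4$ this reads $72/35<19/8$. For $d\ge5$ it holds because
$$14(d^2-3d+1)-9(d^2-d-4)=5d^2-33d+50>0 .$$

For $d=3$ and $s=3$ we have $n=7$, $\gamma=1/2$ and $w=2/7$. By \eqref{equ:taylor},
$$\psi(1/7)=\frac{392}3\Big(\sqrt{\tfrac76}-\tfrac{15}{14}\Big)<1.14,\qquad\psi(-2/7)=\frac{98}3\Big(\tfrac{\sqrt7}3-\tfrac67\Big)>0.8 .$$
So \eqref{equ:cond} follows from $13.5\cdot0.34<4.8$.

For $(m,n)=(6,16)$ and $s=6$ we have $\gamma=2$ and $w=1/8$. Now \eqref{equ:psibounds} gives $\psi(1/16)\le12/11$ and $\psi(-1/8)\ge16/19$, and
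$$\frac{27}4\Big(\frac{12}{11}-\frac{16}{19}\Big)=\frac{351}{209}<\frac{385}{209}=1+\frac{16}{19}.$$
This completes the proof. \qed

\end{document}
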